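\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{cond}{Condition}
\theoremstyle{definition}
\newtheorem{exmp}{Example}[section]
\newcommand{\fix}{\mathrm{fix}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}

\title{Data fusion using many small weakly aligned sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A data source is weakly aligned with a target distribution if a conditional density ratio between the two is known up to a finite-dimensional parameter. Li, Gilbert, Duan and Luedtke derived the efficiency bound for a smooth summary of the target when the number of sources is fixed. We let the $n$ observations be spread over any number $k$ of sources, each with its own parameter and covariate distribution. Assuming bounded density ratios, smooth weight functions and a positive share of aligned data, we derive a local minimax bound that equals theirs when $k=o(n)$ and can be strictly larger otherwise. We construct an estimator that attains it when the target density and the summary are sufficiently smooth, each small weakly aligned source is linked to the target through one conditional distribution, and the weight functions of the large sources have a property that we call algebraic. This property is necessary and sufficient for the fixed-$k$ bound to be attainable for all such summaries in all designs with $k=o(n)$. It holds for exponential tilts that are integer-valued or smooth in a scalar continuous outcome. It fails for a log odds shift that is linear in a continuous covariate, in which case sources of bounded size yield no efficiency gain.
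\end{abstract}

\section{Introduction}

External data often come from many small clinics, centers or cohorts. Each differs from the target population in its own way, and none is large enough for that difference to be estimated accurately. Together they may nevertheless hold most of the available observations.

Efficiency theory for data fusion has been developed for the opposite situation. \citet{LL} treat sources that share conditional distributions with the target, \citet{GCR} allow these to come from different factorizations, and \citet{XSW} require only shared conditional functionals. Building on selection bias models \citep{Vardi,Qin,Gilbert}, \citet{LGDL} introduced weakly aligned sources and derived, in their Theorem~3, the canonical gradient of a smooth parameter. All of these works fix the number $k$ of sources. When $k$ grows, the selection bias parameters become incidental in the sense of \citet{NS}. Substituting estimates of them into the fixed-$k$ gradient can produce a bias of order $k/n$, and the fixed-$k$ bound may itself be out of reach. How much of the gain from weak alignment remains?

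We study this question under bounded density ratios, smooth weight functions and a positive share of aligned data. There are three main results. Theorem~\ref{thm:lower} gives a lower bound for any number of sources of any sizes, which reduces to the bound of \citet{LGDL} when $k$ is fixed. Theorem~\ref{thm:upper} gives an estimator that attains this bound under smoothness conditions on the target and the parameter. It allows arbitrary smooth weights in small sources, provided each such source is linked to the target at a single index, and algebraic weights in large sources. Informally, a weight is algebraic if the polynomial equations satisfied by the source distributions determine the tangent space of the model. Theorem~\ref{thm:sharp} shows that this last requirement cannot be dropped. For sources linked at a single index by any bounded exponential tilt, algebraic or not, Theorems~\ref{thm:upper} and \ref{thm:sharp} together identify the smallest variance that can be guaranteed without a condition on how fast the large sources grow.

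Our arguments draw on the incidental parameter literature. Lower bounds based on mixture models, and their relation to nonrandom nuisance parameters, are studied by \citet{Lindsay}, \citet{BK}, \citet{Pfanzagl} and \citet{Strasser}; see \citet{Iwakura} for growing group sizes. Conditioning on a sufficient statistic is classical \citep{Andersen}, and the functions that we call kernels are the functional differencing moments of \citet{Bonhomme}. When such moments do not exist, one can reduce bias approximately \citep{HN,DW,BJW,BDPW}. Those methods concern a finite-dimensional common parameter. Here the common parameter is a nonparametric collection of conditional densities, small and large sources occur together, and no smoothness is assumed of any source's covariate distribution.

\section{Notations and Assumptions}

Let $Z=(Z_1,\ldots,Z_d)$ have Euclidean components and put $\bar Z_j=(Z_1,\ldots,Z_j)$. When an index $j$ is fixed, we write $X=\bar Z_{j-1}$ and $Y=Z_j$. Superscripts label observations. Conditional densities are taken relative to the conditional distributions $\mu_j$ of a reference law $\mu$. A density is \emph{regular} if its logarithm is bounded, so that all the $L^2$ norms below are equivalent.

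The target $Q^0$ has regular conditional densities $q^0_j$. The parameter $\psi$ depends on those with $j\in\cJ$, which are otherwise unrestricted. For $j\notin\cJ$ we set $q_j\equiv1$. Let $\cF_j$ consist of the square-integrable functions of $\bar Z_j$ with $Q^0$-mean zero given $\bar Z_{j-1}$. Give $\cF=\bigoplus_{j\in\cJ}\cF_j$ the inner product $\langle\cdot,\cdot\rangle$ of $L^2(Q^0)$. For bounded $f=\sum_jf_j\in\cF$, let $Q^{\epsilon f}$ have conditional densities $(1+\epsilon f_j)q_j^0$. We assume that there is a nonzero $D=\sum_jD_j\in\cF$ with
\[
\psi(Q^{\epsilon f})=\psi(Q^0)+\epsilon\langle D,f\rangle+o(\epsilon).
\]

There are $k=k_n$ independent sources. Source $s$ supplies $m_s$ independent and identically distributed observations, and $n=\sum_sm_s$. It has a known \emph{type} $\tau_s$ from a fixed finite list. The type declares each index $j$ to be one of the following:
\begin{itemize}[itemsep=0pt]
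\item \emph{aligned}: the conditional density in the source is $q_j$;
\item \emph{weakly aligned} with a known weight $w$: it is proportional in $z_j$ to $w(\bar z_j;\beta)q_j(z_j\mid\bar z_{j-1})$, with $\beta=\beta_{j,s}\in B$ unknown;
\item \emph{free}: it is an arbitrary regular density specific to the source.
\end{itemize}
The pair $(w,B)$ may depend on $j$ and on the type. Indices outside $\cJ$ are free. A \emph{single-index} type, denoted $(j,w)$, is weakly aligned at $j$ and free elsewhere. It describes, for instance, a clinic with its own patient mix, its own treatment policy and a shifted outcome distribution. The sizes and types form the \emph{design}.

\begin{cond}[Smooth, identifiable weights]\label{c:w}
For each weight, $B\subset\mathbb R^c$ is compact and convex with nonempty interior. On a neighborhood of $B$, the function $\log w$ and its first two derivatives in $\beta$ are continuous in $\beta$ and uniformly bounded. For some $c_0>0$ and all $\beta,\beta'\in B$,
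\[
E_\mu\operatorname{var}_\mu\{\log w(\bar Z_j;\beta)-\log w(\bar Z_j;\beta')\mid \bar Z_{j-1}\}\ge c_0|\beta-\beta'|^2 .
\]
\end{cond}

The \emph{nuisance} $\eta$ of a source consists of its type, its parameters $\beta_j$ and its free densities. These carry the discrete, Euclidean and $L^2(\mu)$ metrics. Continuity in $\eta$ always refers to sets on which the free densities are uniformly regular. We write $P_\eta$, $p_\eta$ and $E_\eta$ for the law, density and expectation in a source with nuisance $\eta$ when the target is $Q^0$. The \emph{profile} of an array of nuisances $(\eta_s)$, which may change with $n$, is the probability measure
\[
\Gamma_n=\frac1n\sum_{s=1}^k m_s\,\delta_{(m_s,\eta_s)} .
\]
Sizes are regarded as points of the compact space $\{1,2,\ldots,\infty\}$.

\begin{cond}[Overlap and limiting profile]\label{c:prof}
The true free densities are uniformly regular, and the true parameters lie in compact subsets of the interiors of the sets $B$. The true profile converges weakly to a limit $\Gamma$. For each $j\in\cJ$, the types aligned at $j$ have positive $\Gamma$-mass.
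\end{cond}

We impose overlap source by source, which is somewhat stronger than the pooled condition of \citet{LGDL}. Let $\Gamma_{m,\tau}$ be the restriction of $\Gamma$ to size $m$ and type $\tau$, and call the class $(m,\tau)$ \emph{present} if $\Gamma_{m,\tau}\ne0$. Since $k/n\to\int m^{-1}d\Gamma$, we have $k=o(n)$ exactly when no class of finite size is present.

A \emph{local sequence} consists of targets $Q_n=Q^{f/\sqrt n}$, with $f\in\cF$ bounded, and nuisances of the given types whose free densities are uniformly regular and whose profile converges to $\Gamma$. We call $v$ a \emph{lower bound} for the design if every sequence of estimators $\check\psi$ satisfies
\begin{equation}\label{eq:lam}
\sup_{\text{local sequences}}\ \limsup_{n\to\infty}\ E\,\varrho\big(\sqrt n\{\check\psi-\psi(Q_n)\}\big)\ \ge\ E\,\varrho\{N(0,v)\}
\end{equation}
for every bounded, continuous, even loss $\varrho\ge0$ that is nondecreasing on $[0,\infty)$.

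\section{Methods}

We first express the fixed-$k$ bound in a form that extends to many sources. For $f\in\cF$, let $r_{\eta,j}f$ equal $f_j$ at an aligned index and zero at a free index. At a weakly aligned index, let
\[
r_{\eta,j}f=f_j-E_\eta[f_j\mid X]-v_{\eta,j}^\top\dot\ell_{\eta,j},
\]
where $\dot\ell_{\eta,j}$ is the score for $\beta_j$ and $v_{\eta,j}$ makes the result $P_\eta$-orthogonal to that score. Put $r_\eta f=\sum_jr_{\eta,j}f$ and
\[
I^{\fix}(f)=\int E_\eta(r_\eta f)^2\,d\Gamma,\qquad I^{\cA}(f)=\sum_{j\in\cJ}\langle a_jf_j,f_j\rangle,\qquad a_j(x)=\int_{\text{aligned at }j}\frac{dP_\eta}{dQ^0}(x)\,d\Gamma .
\]
We use the same symbol for a quadratic form and its bilinear form. For each form $I^\bullet$ in this section, let
\[
V^\bullet=\max_{f\in\cF}\{2\langle D,f\rangle-I^\bullet(f)\}.
\]
The maximizer $f^\bullet$ solves $I^\bullet(f^\bullet,\cdot)=\langle D,\cdot\rangle$. Thus $V^{\cA}=\sum_j\langle D_j/a_j,D_j\rangle$ is the aligned-only bound of \citet{LL}.

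\begin{lem}[The fixed-$k$ gradient]\label{lem:fix}
Assume Conditions~\ref{c:w} and \ref{c:prof}. Suppose that $k$ and the $\eta_s$ are fixed and that $m_s/n\to\rho_s>0$. In the model where the source label $S$ is sampled with probabilities $\rho_s$, the canonical gradient of $\psi$ is $(z,s)\mapsto r_{\eta_s}f^{\fix}(z)$. Its variance is $V^{\fix}$.
\end{lem}

By uniqueness, this is the gradient in Theorem~3 of \citet{LGDL}. It depends on $\eta_s$, which a small source does not reveal. We therefore turn to statistics whose mean is zero regardless of the nuisance. A \emph{kernel} of order $m$ and type $\tau$ is an element of
\[
\cN_{m,\tau}=\{g\in L^2(\mu^m):E_\eta\,g(Z^1,\ldots,Z^m)=0\text{ for every }\eta\text{ of type }\tau\}.
\]
Put $R_\eta f=\sum_{i=1}^mr_\eta f(Z^i)$. For a present class of finite size, let $G_{m,\tau}f$ be the kernel $g$ that minimizes $\int E_\eta(R_\eta f-g)^2d\Gamma_{m,\tau}$. Our information form is
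\begin{equation}\label{eq:I}
I(f)=\int_{m<\infty}\frac1m\,E_\eta(G_{m,\tau}f)^2\,d\Gamma+\int_{m=\infty}E_\eta(r_\eta f)^2\,d\Gamma .
\end{equation}

Kernels can also be applied to large sources, where only their linear part matters. The H\'ajek projection of $g$ is $\pi_\eta g(z)=\sum_iE_\eta[g\mid Z^i=z]$. If $\eta$ has weight $w$ at $j$, let $\cK_{\eta,j}$ be the closure of the set of $\pi_\eta g$, as $g$ ranges over kernels of all orders of the single-index type $(j,w)$. Let $\bar r_{\eta,j}f$ be the $L^2(P_\eta)$-projection of $r_{\eta,j}f$ onto $\cK_{\eta,j}$. At other indices set $\bar r_{\eta,j}=r_{\eta,j}$. Define $\bar I$ by replacing $r_\eta$ with $\bar r_\eta=\sum_j\bar r_{\eta,j}$ in the last term of \eqref{eq:I}. The forms $I$ and $\bar I$ give variances $V$ and $\bar V$, and Appendix~\ref{app:lem} shows that
\begin{equation}\label{eq:order}
0<V^{\fix}\le V\le\bar V\le V^{\cA}<\infty .
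\end{equation}

We call $w$ \emph{algebraic} if $\bar r_{\eta,j}=r_{\eta,j}$ for all $\eta$ of type $(j,w)$ with $\beta$ interior to $B$. The name reflects that $E_\eta g=0$ is a polynomial equation in the law $P_\eta$.

Kernels depend on the unknown target. For single-index types, that dependence is explicit.

\begin{lem}[Changing the target]\label{lem:rew}
Assume Condition~\ref{c:w}. Let $\mathcal U_m$ be the known space of kernels of order $m$ and type $(j,w)$ when $q_j\equiv1$. For any regular $q_j$, the kernels of this order and type are the functions $u/\prod_{i}q_j(Y^i\mid X^i)$ with $u\in\mathcal U_m$. Moreover, $\cK_{\eta,j}$ is a linear subspace of the range of $r_{\eta,j}$.
\end{lem}

\begin{lem}[Exponential tilts]\label{lem:tilt}
Let $w=\exp\{\beta^\top t(x,y)\}$ satisfy Condition~\ref{c:w}, and put $T=\sum_{i=1}^mt(X^i,Y^i)$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item For $\tau=(j,w)$ and $F=\sum_if_j(X^i,Y^i)$, we have $G_{m,\tau}f=F-E_{Q^0}[F\mid X^1,\ldots,X^m,T]$.
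\item Let $\cC$ consist of the square-integrable $h(x,y)$ such that, for every $m$, the sum $\sum_{i\le m}h(X^i,Y^i)$ is a function of $(X^1,\ldots,X^m,T)$. Then $\bar r_{\eta,j}f$ is the residual from the $L^2(P_\eta)$-projection of $f_j$ onto $\cC$. It is continuous in $\eta$.
\item The weight is algebraic if $t$ takes values in $\mathbb Z^c$.
\item The weight is algebraic if $\mu_j$ is Lebesgue measure on $[0,1]$ and $t$ is continuously differentiable in $y$ with bounded derivative. In this case, if $m\ge c+1$ and $\tau=(j,w)$, then $G_{m,\tau}f=0$ implies $r_{\eta,j}f=0$.
\end{enumerate}
\end{lem}

We can now state the efficiency bound.

\begin{thm}[Efficiency bound for any number of sources]\label{thm:lower}
Under Conditions~\ref{c:w} and \ref{c:prof}, $V$ is a lower bound in the sense of \eqref{eq:lam}.
\end{thm}

To attain it, we require the following.

\begin{cond}[Estimation]\label{c:est}\leavevmode
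\begin{enumerate}[label=\textbf{3\alph*},ref=3\alph*,itemsep=0pt]
\item\label{c:hold} Each $Z_j$ takes values in a product of finite sets and copies of $[0,1]$, and $\mu$ is uniform. If $\bar Z_j$ has $d_j\ge1$ continuous coordinates, then $q_j^0$ is H\"older smooth in them of a known order $\alpha_j>d_j/2$.
\item\label{c:psi} For $Q,Q'$ whose conditional densities are uniformly close to those of $Q^0$,
\[
\Big|\psi(Q')-\psi(Q)-\sum_{j\in\cJ}E_Q[D_{Q,j}(q_j'/q_j-1)]\Big|\le C\max_j\|q_j'-q_j\|_\infty^2 .
\]
Here $D_{Q,j}(\bar Z_j)$ has $Q$-mean zero given $\bar Z_{j-1}$, and tends to $D_j$ in $L^2$ as $\max_i\|q_i-q_i^0\|_\infty\to0$.
\item\label{c:single} Each present class of finite size either has a single-index type or has no weakly aligned index.
\item\label{c:large} Each weight used by a present class of infinite size is algebraic or is an exponential tilt.
\end{enumerate}
\end{cond}

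The mean of a bounded function is multilinear in the $q_j$. Condition~\ref{c:psi} therefore holds for twice continuously differentiable functions of such means, including the average treatment effect and least squares projection coefficients. Under Condition~\ref{c:single}, a large source may still be aligned or weakly aligned at several indices.

The estimator cuts the sources into blocks and sets aside a vanishing fraction of them as a pilot sample. The pilot yields densities $\tilde q_j$ and a kernel $\hat g_{j,b}$ for each block $b$ that is weakly aligned at $j$. The remaining aligned observations yield undersmoothed estimates $\hat q_j$. With $\hat\delta_j=\hat q_j/\tilde q_j-1$, we set
\begin{equation}\label{eq:est}
\hat\psi=\psi(\tilde Q)+\sum_{j\in\cJ}\bigg[E_{\tilde Q}\{D_{\tilde Q,j}\hat\delta_j\}+\frac1n\sum_b\hat g_{j,b}\Big\{1-\sum_{i\in b}\hat\delta_j(Z^i)\Big\}\bigg],
\end{equation}
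where $b$ runs over the non-pilot blocks weakly aligned at $j$. Appendix~\ref{app:con} gives the details and a variance estimator $\hat V$. The construction does not use $\Gamma$ or any estimate of a $\beta_{j,s}$.

\begin{thm}[Attaining the bound]\label{thm:upper}
Under Conditions~\ref{c:w}--\ref{c:est}, along every local sequence,
\[
\sqrt n\{\hat\psi-\psi(Q_n)\}\xrightarrow{d}N(0,\bar V)\qquad\text{and}\qquad\hat V\xrightarrow{p}\bar V .
\]
If the weights in Condition~\ref{c:large} are all algebraic, then $\bar V=V$, so $\hat\psi$ attains the bound of Theorem~\ref{thm:lower}. In particular, it does so for arbitrary weights satisfying Condition~\ref{c:w} when the weakly aligned sources have bounded sizes.
\end{thm}

If $\bar V>V$, no other estimator closes the gap for all designs.

\begin{thm}[Optimality of $\bar V$]\label{thm:sharp}
Assume Conditions~\ref{c:w} and \ref{c:prof}, and let every weakly aligned source have a single-index type. Then there is a design with the same limiting profile $\Gamma$ for which $\bar V$ is a lower bound.
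\end{thm}

These results determine how far the fixed-$k$ theory extends.

\begin{corollary}[Range of validity of the fixed-$k$ bound]\label{cor}
Assume Conditions~\ref{c:w} and \ref{c:prof}.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item If $k=o(n)$, all weights are algebraic, and Conditions~\ref{c:hold} and \ref{c:psi} hold, then under $Q^0$
\[
\hat\psi-\psi(Q^0)=\frac1n\sum_{s=1}^k\sum_{i=1}^{m_s}r_{\eta_s}f^{\fix}(Z^{s,i})+o_p(n^{-1/2}).
\]
\item If $w$ is not algebraic, then for some mean of a bounded function there is a design with $k=o(n)$, whose weakly aligned sources all have type $(j,w)$, with a lower bound exceeding $V^{\fix}$.
\item We have $V=V^{\fix}$ if and only if, in each present class $(m,\tau)$ of finite size, $r_\eta f^{\fix}$ is the same element of $\cN_{1,\tau}$ for $\Gamma_{m,\tau}$-almost all $\eta$. For a single-index tilt in which $(X,t)$ determines $Y$, that element must be zero.
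\item Suppose that each present weakly aligned class of finite size is a single-index tilt as in Lemma~\ref{lem:tilt}(d), with $m\ge c+1$. Then $V<V^{\cA}$ if and only if $V^{\fix}<V^{\cA}$.
\end{enumerate}
\end{corollary}

Part (a) places no requirement on the rate at which the average source size diverges. By part (d), two observations per source suffice for a strict gain under a smooth one-parameter tilt, whenever the fixed-$k$ formula predicts one.

\section{Illustrations}

\begin{exmp}[The cost of small sources]
Let $d=1$, let $Q^0$ be $\mathrm{Binomial}(2,1/2)$, and take $w=e^{\beta z}$ and $\psi(Q)=Q(Z=1)$. One aligned source holds a share $\rho\in(0,1)$ of the data. The other sources have size $m$, and their unknown parameters are all zero.

Write $Z=1+(\xi_1+\xi_2)/2$ with independent random signs, so that $D=-\xi_1\xi_2/2$. Given the total of a source, the conditional mean of $\xi_1\xi_2$ is the average of all $\binom{2m}2$ products of distinct signs. It therefore has variance $\binom{2m}{2}^{-1}$. The remaining direction $z-1$ is orthogonal to $D$ and is annihilated by $G_{m,\tau}$. Lemma~\ref{lem:tilt}(a) gives
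\[
V=\frac14\Big\{\rho+(1-\rho)\frac{2m-2}{2m-1}\Big\}^{-1},\qquad V^{\fix}=\frac14,\qquad V^{\cA}=\frac1{4\rho}.
\]
Singletons contribute nothing, whereas pairs retain two thirds of the information that the fixed-$k$ formula assigns to them.

Now evaluate the fixed-$k$ gradient at the true $Q^0$ and at the unrestricted maximum likelihood estimate of each $\beta_s$. A source contributes $\sum_i\one(Z^i=1)-2m\hat p(1-\hat p)$, where $\hat p=T/(2m)$. This has mean $1/4$ for every $m$. The resulting bias is of order $k/n$, which dominates the standard error once $k\gg\sqrt n$.
\end{exmp}

\begin{exmp}[Logistic shifts]
Let $Z=(X,Y)$ with $Y$ binary, and let $w=\exp(\beta_1y+\beta_2xy)$. Shifts of this kind appear in Example~2.1 of \citet{LGDL}. Suppose that one source is aligned at both indices and that the others, which hold a positive share of the data, have type $(2,w)$.

If $X$ takes finitely many integer values, then $w$ is algebraic, and $V^{\fix}$ is attained whenever $k=o(n)$.

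If $X$ is uniform on $[0,1]$, the subset sums of $X^1,\ldots,X^m$ are almost surely distinct. The covariates and $T$ then determine every outcome, so $G_{m,\tau}=0$ and $\bar r_\eta=0$ for these sources. Hence $\bar V=V^{\cA}$. For $\psi(Q)=E_Q[X^2Y]$, the fixed-$k$ formula gives $V^{\fix}<V^{\cA}$, because $x^2$ is not linear in $x$. None of that gain is available from sources of bounded size, by Theorem~\ref{thm:lower}. By Theorem~\ref{thm:sharp}, the same holds for some designs with $k=o(n)$.
\end{exmp}

\section{Discussion}

The value of weakly aligned data depends on how the observations are divided among sources. It also depends on a property of the weight function that plays no role when $k$ is fixed: two models with the same number of parameters can retain all or none of their efficiency gain.

Our results have several limits. For small weakly aligned sources linked to the target at more than one index, we prove only the lower bound, because Lemma~\ref{lem:rew} relies on a free covariate distribution. For a non-algebraic tilt and a prescribed growth rate of the source sizes, we place the optimal risk between those of $N(0,V)$ and $N(0,\bar V)$ without determining it. Density ratios are bounded throughout. Finally, the estimator is designed to establish attainability, and we have not studied its finite-sample performance.

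\appendix
\section*{Appendix}

Throughout, $C$ denotes a finite constant whose value may change.

\section{Proofs of Lemmas~\ref{lem:fix}--\ref{lem:tilt}}\label{app:lem}

We begin with some preliminary facts. Condition~\ref{c:w} makes the information matrices for $\beta$ uniformly nonsingular when the free densities are uniformly regular. Hence $r_\eta$ is uniformly bounded on $L^2$, and $\eta\mapsto r_\eta f$ is continuous by dominated convergence. The map $\eta\mapsto\bar r_\eta f$ is measurable. Indeed, enumerate a countable dense family of kernels, and project onto the first $l$ H\'ajek projections with ridge penalty $1/l$. These maps are continuous in $\eta$ and converge pointwise to $\bar r_{\eta,j}f$.

Projections reduce norms, so $\bar I\le I\le I^{\fix}\le C\|\cdot\|^2$. For a class of finite size, $H=\sum_i\sum_{j\text{ aligned}}f_j(Z^i)$ is a kernel orthogonal to $R_\eta f-H$. The norm of $G_{m,\tau}f$ is therefore at least that of $H$. The components $\bar r_{\eta,j}f$ are orthogonal across $j$, and so $\bar I\ge I^{\cA}\ge C^{-1}\|\cdot\|^2$. This proves \eqref{eq:order} and the existence and uniqueness of the maximizers.

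\begin{proof}[Proof of Lemma~\ref{lem:fix}]
The stated function is a limit of scores, so it lies in the tangent space. It is orthogonal to the scores for the $\beta_{j,s}$, the free densities and the law of $S$. The score of $Q^{\epsilon f}$ differs from $r_{\eta_s}f$ by scores for the $\beta_{j,s}$. Its inner product with the stated function is thus $I^{\fix}(f^{\fix},f)=\langle D,f\rangle$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rew}]
A law of type $(j,w)$ has density $p(x)W(x;\beta)^{-1}w(x,y;\beta)q_j(y\mid x)p_+(z)$. Here $W$ is the normalizing function and $p_+$ is the product of the later factors. As $p$ varies, $p/W$ ranges, up to constant multiples, over all functions $A(x)$ with bounded logarithm. Thus $g$ is a kernel if and only if
\begin{equation}\label{eq:ker}
\int g\prod_{i=1}^m\{A(x^i)\,w(x^i,y^i;\beta)\,q_j(y^i\mid x^i)\,p_+(z^i)\}\,d\mu^m=0\quad\text{for all }A,\ \beta,\ p_+ .
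\end{equation}
This condition involves only $g\prod_iq_j$, which proves the first claim.

Adding unused arguments to a kernel, or symmetrizing it, preserves $\pi_\eta g$. Hence $\cK_{\eta,j}$ is linear. Next,
\begin{equation}\label{eq:hajek}
E_\eta\Big[g\sum_ih(Z^i)\Big]=E_\eta[(\pi_\eta g)h].
\end{equation}
Differentiating $E_\eta g=0$ shows that $\pi_\eta g$ is orthogonal to $\dot\ell_{\eta,j}$ and to all scores for the factors other than the $j$th. For boundary values of $\beta$, the former holds by continuity. The mean-zero functions with these properties form the range of $r_{\eta,j}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tilt}]
Write $\mathbf X=(X^1,\ldots,X^m)$. For a kernel $g$, equation \eqref{eq:ker} gives $E_\eta[g\prod_iA(X^i)e^{v^\top T}]=0$ for $v$ in an open set, and hence for all $v$. Polarize in $A$ and differentiate in $v$. This shows that $g$ is orthogonal to every symmetrized product of bounded functions of the $X^i$, multiplied by any polynomial in $T$. Since $T$ is bounded, we obtain
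\begin{equation}\label{eq:orth}
\text{every kernel is $P_\eta$-orthogonal to all symmetric square-integrable functions of }(\mathbf X,T).
\end{equation}
The law of the outcomes given $(\mathbf X,T)$ does not depend on $\eta$. Hence $H-E_{Q^0}[H\mid\mathbf X,T]$ is a kernel for every $H=\sum_ih(X^i,Y^i)$.

(a) The proposed function is a kernel. It differs from $R_\eta f$ by a symmetric function of $(\mathbf X,T)$, so \eqref{eq:orth} shows that it is the minimizer.

(b) By \eqref{eq:hajek} and \eqref{eq:orth}, the closed space $\cC$ is orthogonal to $\cK_{\eta,j}$. Conversely, suppose that $h(x,y)$ is orthogonal to $\cK_{\eta,j}$. Then $g=H-E_{Q^0}[H\mid\mathbf X,T]$ satisfies $E_\eta g^2=E_\eta[gH]=0$, so $h\in\cC$. This proves the formula. The space $\cC$ does not depend on $\eta$, so the normal equations give
\[
\|\bar r_{\eta',j}f-\bar r_{\eta,j}f\|\le C\|(p_{\eta'}-p_\eta)\bar r_{\eta,j}f\|.
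\]
The right side tends to zero as $\eta'\to\eta$, by dominated convergence.

For (c) and (d), it suffices to show that each $h\in\cC$ is $v^\top t$ plus a function of $x$.

(c) We use lattice moves, as in \citet{DS}. Taking $m=1$ shows that $h=h(x,t)$. For $u,u'\in\mathbb Z^c$, let $E_{uu'}$ be the set of $x$ at which both values of $t$ have positive conditional probability. Call $(u,u')$ a move if $E_{uu'}$ has positive probability. There are finitely many moves. If moves $(u_i,u_i')$ satisfy $\sum_i(u_i-u_i')=0$, then
\[
\sum_i\{h(x^i,u_i)-h(x^i,u_i')\}=0\quad\text{almost everywhere on }\prod_iE_{u_iu_i'} .
\]
Applied to a move and its reverse, this shows that $h(x,u)-h(x,u')$ is almost everywhere a constant $\lambda_{uu'}$ on $E_{uu'}$. These constants satisfy every integer linear relation among the vectors $u-u'$. The real relations among integer vectors are spanned by the integer ones. Hence $\lambda_{uu'}=v^\top(u-u')$ for some $v$, as required.

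(d) We use the integration by parts that underlies score matching \citep{Hyv}. Primes denote derivatives in $y$. Let $\Phi$ consist of the bounded $\varphi(x,y)$ that are continuously differentiable in $y$, have bounded derivative, and vanish at $y=0$ and $y=1$. Define the row vector $\omega_\varphi=(\varphi',\varphi\,t'^\top)/q_j^0$. Since $\int(\varphi e^{\beta^\top t})'dy=0$,
\[
E_\eta[\omega_\varphi]\,(1,\beta^\top)^\top=0\quad\text{for every }\eta .
\]
The determinant $g$ with independent rows $\omega_{\varphi_0}(Z^0),\ldots,\omega_{\varphi_c}(Z^c)$ is therefore a kernel of order $c+1$.

Fix $\eta$. The map $\varphi\mapsto E_\eta[\varphi\,t'/q_j^0]$ is onto $\mathbb R^c$. Otherwise $v^\top t$ would be free of $y$ for some $v\ne0$, contrary to Condition~\ref{c:w}. Choose $\varphi_1,\ldots,\varphi_c$ that are mapped to the unit vectors, and any $\varphi_0$ that is mapped to zero. Then $E_\eta\omega_{\varphi_0}=0$, and the other mean rows form the matrix $(-\beta,\ \mathrm{Id})$. Expanding the determinant gives
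\[
E_\eta\Big[g\sum_ih(Z^i)\Big]=\Lambda_h(\varphi_0),\qquad\text{where }\Lambda_h(\varphi)=E_\eta[h\,(\varphi'+\varphi\beta^\top t')/q_j^0].
\]
The left side vanishes for $h\in\cC$. Integration by parts also gives $\Lambda_t(\varphi)=-E_\eta[\varphi\,t'/q_j^0]$. Thus $\Lambda_h$ vanishes on the null space of $\Lambda_t$, and $\Lambda_{h-v^\top t}=0$ for some $v$. The functions $\varphi e^{\beta^\top t}$ range over $\Phi$. Hence $h-v^\top t$ has zero weak derivative in $y$ for almost every $x$, and is a function of $x$.

Finally, if $G_{m,\tau}f=0$, then $F$ is a function of $(\mathbf X,T)$ and is orthogonal to all kernels of order $m$. When $m\ge c+1$, the preceding argument applies with $h=f_j$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We use the local asymptotic minimax theorem \citep[Theorem~3.11.5]{vdVW} in the following form. Suppose that, for all real $\theta$,
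\begin{equation}\label{eq:lan}
\log\frac{dP_{n,\theta}}{dP_{n,0}}=\theta\Delta_n-\frac{\theta^2J}2+o_p(1),\qquad\Delta_n\xrightarrow{d}N(0,J)\quad\text{under }P_{n,0},
\end{equation}
with $J>0$, and that $\sqrt n\{\psi_n(\theta)-\psi_n(0)\}\to\theta\dot\psi$. Then the supremum over finite sets $\Theta$ of $\liminf_n\max_{\theta\in\Theta}E_{n,\theta}\,\varrho(\sqrt n\{\check\psi-\psi_n(\theta)\})$ is at least $E\varrho\{N(0,\dot\psi^2/J)\}$.

Fix a bounded $f\ne0$, an integer $K$ and $\delta>0$. Let $\eta(\epsilon)$ be $\eta$ with each $\beta_j$ replaced by $\beta_j-\epsilon v_{\eta,j}$. Under the target $Q^{\epsilon f}$ and the nuisance $\eta(\epsilon)$, an observation has density
\begin{equation}\label{eq:path}
p_\eta\{1+\epsilon\,r_\eta f+O(\epsilon^2)\}.
\end{equation}
The expansion is uniform over the true nuisances and over the support of $\Gamma$.

Call a class small if it is present and has size at most $K$. For a small class, let $\bar\Gamma$ be $\Gamma_{m,\tau}$ normalized to mass one, and put
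\[
\bar p=\int p_\eta^{\otimes m}\,d\bar\Gamma,\qquad\bar R=\bar p^{\,-1}\int p_\eta^{\otimes m}R_\eta f\,d\bar\Gamma .
\]
Then $G_{m,\tau}f$ is the projection of $\bar R$ onto $\cN_{m,\tau}$ in $L^2(\bar p)$. The orthogonal complement of $\cN_{m,\tau}$ is the closed span of the functions $p_\eta^{\otimes m}/\bar p$.

It suffices here to use nuisances whose free densities lie in $[1/2,2]$. To see this, replace each free density $p_j$ by $1+\lambda(p_j-1)$. The mean of any $g$ is then a polynomial in $\lambda$, and if it vanishes for small $\lambda>0$ it vanishes at $\lambda=1$. Since $\bar R$ and $G_{m,\tau}f$ have mean zero under $\bar p$, there are finitely many such nuisances $\eta_l$ and real numbers $c_l$ for which
\[
\bar S=\bar R+\sum_lc_l\big(p_{\eta_l}^{\otimes m}/\bar p-1\big)
\]
is within $\delta$ of $G_{m,\tau}f$ in $L^2(\bar p)$.

Put $\epsilon=\theta/\sqrt n$. Define $P_{n,\theta}$ by taking the target $Q^{\epsilon f}$ and the following independent nuisances. A source in a small class receives $\eta_l$ with probability $n^{-1/4}+\epsilon c_l$, and otherwise receives $\eta(\epsilon)$ with $\eta\sim\bar\Gamma$. These probabilities are positive for large $n$. Any other source receives $\eta_s(\epsilon)$, where $\eta_s$ is its true nuisance. The resulting profile converges to $\Gamma$ in probability.

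By \eqref{eq:path}, the marginal density of a source in a small class satisfies, uniformly,
\[
\bar p_{n,0}=\bar p+O(n^{-1/4}),\qquad\bar p_{n,\theta}-\bar p_{n,0}=\epsilon\,\bar p\,\bar S+O(n^{-3/4}).
\]
Treat each such source, and each observation from another source, as a unit. The units are independent. Each has likelihood ratio $1+\epsilon U+o(n^{-1/2})$, where $U$ is the centered version of the bounded function $\bar S$ or $r_{\eta_s}f$. The remainders are uniform and have mean zero, so their sum is $o_p(1)$. A Taylor expansion and the central limit theorem give \eqref{eq:lan}, uniformly over bounded sets of $\theta$, with
\[
J=\sum_{\text{small classes}}\frac{\Gamma\{(m,\tau)\}}m\int\bar S^2\,\bar p\,d\mu^m+\int_{\text{other classes}}E_\eta(r_\eta f)^2\,d\Gamma .
\]
The minimax theorem applies with $\dot\psi=\langle D,f\rangle$.

For fixed $\theta$, restrict the random nuisances to the event that their profile is within $\delta_n$ of $\Gamma$ in the bounded Lipschitz metric. If $\delta_n\to0$ slowly, this event has probability tending to one. The loss is bounded, so some array in the event has risk at least the risk under $P_{n,\theta}$ minus $o(1)$. These arrays form a local sequence. Hence $\langle D,f\rangle^2/J$ is a lower bound.

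Letting $\delta\to0$ and $K\to\infty$ gives $J\to I(f)$. Bounded functions are dense in $\cF$, and $\sup_f\langle D,f\rangle^2/I(f)=V$. \qed

\section{Construction of the estimator}\label{app:con}

\paragraph{Blocks.} Put $M=\lceil\log n\rceil$. Cut each source of size at least $2M$ into blocks with sizes in $[M,2M)$, and let each other source be one block. Block $b$ has size $m_b$, type $\tau_b$ and nuisance $\eta_b$. The profile of the blocks also converges to $\Gamma$. Assign each block independently to the pilot with probability $1/M$. The others form the main sample.

\paragraph{Densities.} Fix $j\in\cJ$. Partition the continuous coordinates into cubes of side $\sigma$ and the discrete coordinates into points. Let $\phi(x)$ and $\chi(y)$ be orthonormal bases of the piecewise polynomials of degree at most $\lceil\alpha_j\rceil$ in each coordinate. From observations aligned at $j$, form
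\[
\phi(x)^\top\Big\{\sum_i\phi(X^i)\phi(X^i)^\top\Big\}^{-1}\sum_i\phi(X^i)\chi(Y^i)^\top\chi(y).
\]
This function integrates to one in $y$. Replace it by $1$ if it is undefined or not regular. Let $\tilde q_j$ use the pilot, with $\sigma\asymp n^{-1/(2\alpha_j+d_j)}$. Let $\hat q_j$ use the main sample, with $\sigma\asymp n^{-\nu}$ and $1/(2\alpha_j)<\nu<1/d_j$. If $d_j=0$, both are empirical conditional densities.

\paragraph{Kernels.} We use a growing list of moments, in the spirit of \citet{Chamberlain}. Take a type $\tau$ with weight $w$ at $j$, integers $K'\ge m$, and $u$ from a countable dense subset of the unit ball of $\mathcal U_m$. Define the block statistic
\[
g_b=\one(\tau_b=\tau,\ m_b\ge K')\sum_{\text{groups}}\frac{u(Z^i:i\in\text{group})}{\prod_{i\in\text{group}}\tilde q_j(Y^i\mid X^i)},
\]
where the sum is over $\lfloor m_b/m\rfloor$ consecutive disjoint groups of $m$ observations in $b$. List these statistics as $g_1,g_2,\ldots$, inserting zeros if needed so that $g_l$ uses a function $u_l$ of order at most $l$. Let $e_1,e_2,\ldots$ be functions of $\bar z_j$, bounded by one, whose span is dense in $L^2$.

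Choose $N=N_n\to\infty$ slowly enough that
\[
N\le\log\log n,\qquad\max_{l\le N}\int u_l^2\,\one(|u_l|>\log n)\le e^{-N^2}
\]
for large $n$, the integrals being relative to powers of $\mu$. This choice involves only known functions. The \emph{sieve} consists of the combinations $f$ of $e_1,\ldots,e_N$ and $g$ of $g_1,\ldots,g_N$ with coefficients in $[-N,N]$. Write $\tilde f=f-E_{\tilde Q}[f\mid X]$ and
\[
\hat\cL(f,g)=\frac Mn\sum_{b\text{ in pilot}}\Big[\one(b\text{ aligned at }j)\sum_{i\in b}\tilde f(Z^i)^2+2g_b\sum_{i\in b}\tilde f(Z^i)-g_b^2\Big]-2E_{\tilde Q}[D_{\tilde Q,j}f].
\]
This function is convex in $f$ and concave in $g$, so it has a saddle point on the sieve. Let $(\hat f_j,\hat g_j)$ be the one whose coefficients have least norm. Define $\hat\psi$ by \eqref{eq:est}, and put $\hat V=\sum_jE_{\tilde Q}[D_{\tilde Q,j}\hat f_j]$.

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

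Fix a local sequence, with target densities $q_{n,j}$. Conditioning on the pilot includes conditioning on the assignment of blocks. Write
\[
\zeta_j=\frac{\hat q_j-q_{n,j}}{\tilde q_j},\qquad\mathbb A_jh=\frac1n\sum_{i\text{ aligned at }j}\{h(Z^i)-Eh(Z^i)\}.
\]
We use the following consequence of Skorokhod's representation. If a bounded measurable map $\Psi$ takes values in a separable Hilbert space and has discontinuity set $E$, then
\begin{equation}\label{eq:weak}
\limsup_n\Big\|\int\Psi\,d(\Gamma_n-\Gamma)\Big\|\le2\,\Gamma(E)\sup\|\Psi\| .
\end{equation}
In particular, the analogue $a_{n,j}$ of $a_j$ under $\Gamma_n$ converges to $a_j$ in $L^2$. It is bounded above and away from zero for large $n$.

The first auxiliary lemma is a version of the usual undersmoothing argument for series estimators \citep{Newey}.

\begin{lem}\label{lem:series}
For some $\kappa\in(0,1/4)$, with probability tending to one,
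\begin{equation}\label{eq:rates}
\|\tilde q_j-q_{n,j}\|_\infty\le n^{-1/4-\kappa},\qquad\|\hat q_j-q_{n,j}\|_\infty\le n^{-\kappa}.
\end{equation}
Let $\Theta_n$ be linear functionals on the square-integrable functions of $\bar z_j$, determined by the pilot. If they converge in norm, in probability, to $\langle\gamma,\cdot\rangle$ with $\gamma\in\cF_j$, then $\Theta_n(\zeta_j)=\mathbb A_j(\gamma/a_j)+o_p(n^{-1/2})$.
\end{lem}

\begin{proof}
Condition on the assignment of blocks. With probability tending to one, the number $n'$ of observations used is of order $n/\log n$ in the pilot and of order $n$ in the main sample. Apply Bernstein's inequality in each cube. The normalized Gram matrix is block diagonal, and is within $o_p(1)$ in operator norm of its mean, whose eigenvalues are bounded above and away from zero. The same inequality and Taylor approximation of $q_j^0$ bound the uniform error by
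\[
O_p\Big(\sigma^{\alpha_j}+n^{-1/2}+\{\log n/(n'\sigma^{d_j})\}^{1/2}\Big).
\]
This gives \eqref{eq:rates}, because $\alpha_j/(2\alpha_j+d_j)>1/4$. If $d_j=0$, the approximation term is absent.

Let $\mathcal P$ be the tensor product of the two bases for the main sample, and let $\Pi$ be the $L^2(\mu)$-projection onto it. Define
\[
[h,h']=\frac1n\sum_i\int(hh')(X^i,y)\,\mu_j(dy),
\]
summing over the main observations aligned at $j$. With probability tending to one, its norm is uniformly equivalent on $\mathcal P$ to that of $L^2(\mu)$. Given the $X^i$, the mean of the series estimator is the $[\cdot,\cdot]$-projection of $q_{n,j}$ onto $\mathcal P$. Its $L^2$ distance from $q_{n,j}=q_j^0(1+f_j/\sqrt n)$ is therefore
\[
O_p(\|q_{n,j}-\Pi q_{n,j}\|)=O_p\big(\sigma^{\alpha_j}+n^{-1/2}\|q_j^0f_j-\Pi(q_j^0f_j)\|\big)=o_p(n^{-1/2}).
\]

Write $\Theta_n(\zeta_j)=\int\gamma_n(\hat q_j-q_{n,j})\,d\mu$. Then $\gamma_n\to\gamma q_X^0$ in $L^2$, in probability, where $q_X^0$ is the target density of $X$. Let $\hat\gamma\in\mathcal P$ solve $[\hat\gamma,h]=\int\gamma_nh\,d\mu$ for all $h\in\mathcal P$. The normal equations for $\hat q_j$ and the preceding display give
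\[
\Theta_n(\zeta_j)=\frac1n\sum_i\Big\{\hat\gamma(X^i,Y^i)-\int\hat\gamma(X^i,y)\,q_{n,j}(y\mid X^i)\,\mu_j(dy)\Big\}+o_p(n^{-1/2}).
\]
The mean of $[h,h']$ is $\int hh'a_n'q_X^0\,d\mu$, where $a_n'$ is bounded and tends to $a_j$ in $L^2$, in probability. The Gram matrix bound then yields $\|\hat\gamma-\Pi(\gamma/a_j)\|=o_p(1)$. Norm equivalence and Markov's inequality give $[\hat\gamma-\gamma/a_j,\hat\gamma-\gamma/a_j]=o_p(1)$.

A variance calculation given the pilot and the $X^i$ now allows us to replace $\hat\gamma$ by $\gamma/a_j$. The conditional mean of $\gamma/a_j$ under $q_{n,j}$ has norm $O(n^{-1/2})$, so we may center unconditionally. Including the pilot observations adds a term of variance $O\{1/(nM)\}$.
\end{proof}

The second lemma constructs one kernel that adapts to the nuisance of a large source.

\begin{lem}\label{lem:approx}
Let the class $(\infty,\tau)$ be present, with weight $w$ at $j$. For $f\in\cF$ and $\varepsilon>0$, there is a kernel $g$ of type $(j,w)$ and of some order $m$ such that
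\[
\frac1m\int E_\eta\Big\{g-\sum_{i=1}^m\bar r_{\eta,j}f(Z^i)\Big\}^2d\Gamma_{\infty,\tau}<\varepsilon^2 .
\]
\end{lem}

\begin{proof}
Take a countable dense family of symmetric kernels of each order. For every $\eta$, their H\'ajek projections are dense in $\cK_{\eta,j}$. Hence there are finitely many symmetric kernels $g^{(l)}$, one of them zero, and a measurable index $\iota(\eta)$ such that
\[
\int E_\eta\{\pi_\eta g^{(\iota(\eta))}-\bar r_{\eta,j}f\}^2\,d\Gamma_{\infty,\tau}<\varepsilon^2/2 .
\]
The map $\eta\mapsto P_\eta$ is continuous and one-to-one on a Polish space that carries $\Gamma_{\infty,\tau}$. By Doob's consistency theorem \citep[Section~6.2]{GvdV}, a draw $\eta$ from the normalized measure is almost surely a measurable function of an infinite sample from $P_\eta$. By martingale convergence, there is a classifier $\hat\iota$ based on $m_1$ observations whose average probability of differing from $\iota(\eta)$ is as small as we wish.

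Let $U_l$ be the U-statistic with kernel $g^{(l)}$ on $m_2$ further observations, and put $g=m_2U_{\hat\iota}$. The two sets of observations are independent, so $g$ is a kernel of order $m=m_1+m_2$. The decomposition of \citet{Hoeffding} gives $E_\eta\{m_2U_l-\sum_i\pi_\eta g^{(l)}(Z^i)\}^2=O(1)$, uniformly in $\eta$. As $m_2\to\infty$, the quantity in the lemma therefore has limit at most $\varepsilon^2/2$ plus a constant times the classification error. This constant does not depend on $m_1$, which completes the proof.
\end{proof}

\paragraph{Step 1: The population criterion.}
Fix $j$, drop it from the notation where convenient, and work on the event \eqref{eq:rates}. Let $E_b$ denote expectation for a new copy of block $b$ under $Q^0$ and $\eta_b$. The likelihood ratio of the actual law of a block to this law is $1+O(M/\sqrt n)$. For statistics on the blocks weakly aligned at $j$, put
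\[
\langle g,g'\rangle_n=\frac1n\sum_bE_b[g_bg_b'],\qquad(Rf)_b=\sum_{i\in b}r_{\eta_b,j}f(Z^i).
\]
Then $\|Rf\|_n\le C\|f\|$. Neither $\hat\cL$ nor $\hat V$ changes when a function of $X$ is added to $f$, so we identify $f$ with its centered version in $\cF_j$.

For $g$ in the sieve, let $g^0$ be the same statistic with $q_j^0$ in place of $\tilde q_j$. By Lemma~\ref{lem:rew}, each $g_b^0$ is a kernel. Uniformly over the sieve and for large $n$,
\begin{equation}\label{eq:g0}
E_b(g_b^0)^2\le C^Nm_b,\qquad E_b(g_b-g_b^0)^2\le n^{-1/2},\qquad E_b\Big[g_b^0\sum_{i\in b}h(Z^i)\Big]=E_b[g_b^0(Rh)_b],
\end{equation}
for every square-integrable function $h$ of $\bar z_j$. Note that $C^N$ and $M$ are $n^{o(1)}$. Define
\[
\cL_n(f,g)=\langle a_{n,j}f,f\rangle+2\langle g,Rf\rangle_n-\|g\|_n^2-2\langle D_j,f\rangle .
\]
We claim that, uniformly over the sieve,
\begin{equation}\label{eq:unif}
|\hat\cL(f,g)-\cL_n(f,g^0)|\le o_p(1)(1+\|f\|).
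\end{equation}
Condition~\ref{c:psi} handles the linear term. In the other terms, replacing $(\tilde f,g)$ by $(f,g^0)$ costs $O_p(n^{-1/4+o(1)})$, by \eqref{eq:rates}. What remains is a quadratic form with $O(N^2)$ entries. Each entry is a sum over independent blocks, and its mean is within $n^{-1/2+o(1)}$ of the corresponding entry of $\cL_n$.

The entries not arising from $g_b^2$ have variance $n^{-1+o(1)}$. For the others, write $g_l^0=g_l'+g_l''$, where $g_l''$ is the $E_b$-centered contribution of $u_l\one(|u_l|>\log n)$. Then $|g_{l,b}'|\le n^{o(1)}$ and $\|g_l''\|_n^2\le C^Ne^{-N^2}$. Bound the products of the $g_l'$ through their variances, and the remaining products by the Cauchy--Schwarz inequality. Every entry then has mean absolute error at most
\[
n^{-1/2+o(1)}+C^Ne^{-N^2/2}=o(N^{-4}).
\]
The sieve coefficients are bounded by $N$, so \eqref{eq:unif} follows.

\paragraph{Step 2: Convergence of the saddle point.}
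Let $\bar f$ be the maximizer associated with $\bar I$. Fix $\varepsilon\in(0,1)$ and choose $K$ with $\Gamma\{K<m<\infty\}\le\varepsilon^2$. Constants $C$ below do not depend on $\varepsilon$. Call a block small if its class is present and $m_b\le K$. On blocks weakly aligned at $j$, set
\[
g_b^*=G_{m_b,\tau_b}\bar f\ \text{ if $b$ is small},\qquad g_b^*=\sum_{i\in b}\bar r_{\eta_b,j}\bar f(Z^i)\ \text{ otherwise}.
\]
We establish three properties of $(\bar f_j,g^*)$.

First, uniformly over $f\in\cF_j$,
\begin{equation}\label{eq:E1}
|\langle a_{n,j}\bar f_j,f\rangle+\langle g^*,Rf\rangle_n-\langle D_j,f\rangle|\le\{C\varepsilon+o(1)\}\|f\| .
\end{equation}
The first two terms are the $\Gamma_n$-integral of a map into the dual of $\cF_j$. On the small classes, this map is bounded and continuous. Elsewhere it is bounded by $C$. Its discontinuities have $\Gamma$-mass at most $\varepsilon^2$, by Condition~\ref{c:large} and Lemma~\ref{lem:tilt}(b). Its $\Gamma$-integral is within $C\varepsilon$ of $\bar I(\bar f,\cdot)=\langle D,\cdot\rangle$. This uses Condition~\ref{c:single}, and the fact that $G_{m,\tau}f=R_\eta f$ for a type with no weakly aligned index. Now apply \eqref{eq:weak}.

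Second, uniformly over the sieve,
\begin{equation}\label{eq:E2}
|\langle g^0-g^*,R\bar f-g^*\rangle_n|\le o(1)\,\|g^0-g^*\|_n .
\end{equation}
Blocks that are not small contribute zero by \eqref{eq:hajek}, because $(r_{\eta,j}-\bar r_{\eta,j})\bar f$ is orthogonal to $\cK_{\eta,j}$. Within a small class, $g_b^0-g_b^*$ is one kernel $\check g\in\cN_{m,\tau}$. By the definition of $G_{m,\tau}$, the class contributes
\[
\frac1m\int\check g\,\Big[\int_{\text{class}}p_\eta^{\otimes m}(R_\eta\bar f-G_{m,\tau}\bar f)\,d(\Gamma_n-\Gamma)\Big]d\mu^m .
\]
The bracket tends to zero in $L^2$, by \eqref{eq:weak}. Because the class is present, $\|\check g\|$ is at most a constant, depending on $K$, times $\|g^0-g^*\|_n$. This proves \eqref{eq:E2}.

Third, there are fixed finite combinations $f_\circ$ of the $e_l$ and $g_\circ$ of the $g_l$ with
\begin{equation}\label{eq:E3}
\|f_\circ-\bar f_j\|+\limsup_n\|g_\circ^0-g^*\|_n\le C\varepsilon .
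\end{equation}
The existence of $f_\circ$ follows from density. For a small class of size $m$, subtracting the statistics of order $m$ with thresholds $m$ and $m+1$ isolates the class. Lemma~\ref{lem:rew} then lets us approximate $G_{m,\tau}\bar f$ arbitrarily well.

For a present class $(\infty,\tau)$, approximate the kernel of Lemma~\ref{lem:approx}, of order $m'$ say, and use it with a threshold $K'>K$. The blocks of this type and of size at least $K'$ contribute a limiting squared error of at most
\[
C\varepsilon^2+C'\,\Gamma\{K'\le m<\infty\}+Cm'/K' .
\]
Here $C'$ depends on the kernel but not on $K'$, and the last term accounts for observations left out of the groups. Take $K'$ large. On all remaining blocks $g_\circ$ is zero, and their limiting share of the data is at most $\varepsilon^2$. This proves \eqref{eq:E3}.

Let $\Delta=\|\hat f-\bar f_j\|+\|\hat g^0-g^*\|_n$. For large $n$, the pair $(f_\circ,g_\circ)$ lies in the sieve, and so $\hat\cL(\hat f,g_\circ)\le\hat\cL(f_\circ,\hat g)$. By \eqref{eq:unif} and \eqref{eq:E3},
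\[
\cL_n(\hat f,g^*)-\cL_n(\bar f_j,\hat g^0)\le\{C\varepsilon+o_p(1)\}(1+\Delta).
\]
Expanding and using \eqref{eq:E1} and \eqref{eq:E2}, we find that the left side is at least
\[
\langle a_{n,j}(\hat f-\bar f_j),\hat f-\bar f_j\rangle+\|\hat g^0-g^*\|_n^2-\{C\varepsilon+o(1)\}\Delta .
\]
Therefore
\begin{equation}\label{eq:Delta}
\Delta\le C\sqrt\varepsilon+o_p(1).
\end{equation}
Since $\hat f_j$ does not depend on $\varepsilon$, it converges to $\bar f_j$. Hence $\hat V\to\langle D,\bar f\rangle=\bar V$ in probability.

\paragraph{Step 3: Expansion of the estimator.}
Condition~\ref{c:psi} and Lemma~\ref{lem:series} give
\begin{equation}\label{eq:first}
\psi(\tilde Q)+\sum_jE_{\tilde Q}[D_{\tilde Q,j}\hat\delta_j]-\psi(Q_n)=\sum_j\mathbb A_j(D_j/a_j)+o_p(n^{-1/2}).
\end{equation}
Put $\Lambda_b=\prod_{i\in b}(\tilde q_j/q_{n,j})(Z^i)$. By \eqref{eq:rates},
\[
1-\sum_{i\in b}\hat\delta_j(Z^i)=\Lambda_b-\sum_{i\in b}\zeta_j(Z^i)+O(M^2n^{-1/2-2\kappa}).
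\]
The last term contributes $o_p(n^{-1/2})$ to \eqref{eq:est}, by \eqref{eq:g0}. We treat the other two in turn.

Each term of $\hat g_b\Lambda_b$ is a multiple of $u/\prod q_{n,j}$ on one group, times a function of the other observations in the block. By Lemma~\ref{lem:rew}, it has mean exactly zero given the pilot, whatever the nuisance. Thus no bias accumulates over the sources. It follows that
\begin{equation}\label{eq:second}
\frac1{\sqrt n}\sum_{b\text{ in main}}\hat g_b\Lambda_b=\frac1{\sqrt n}\sum_b(g_b^*-Eg_b^*)+\xi_n+o_p(1),
\end{equation}
where $E[\xi_n^2\mid\text{pilot}]\le C\Delta^2+o_p(1)$. The $o_p(1)$ term accounts for the pilot blocks on the right, which have total variance $O(1/M)$.

The estimate $\hat q_j$ uses no block that is weakly aligned at $j$. Given the pilot and $\hat q_j$, the sum $n^{-1}\sum_{b\text{ in main}}\hat g_b\sum_{i\in b}\zeta_j(Z^i)$ therefore has variance $n^{-1-2\kappa+o(1)}$. Its conditional mean is $\Theta_n(\zeta_j)$, where
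\[
\Theta_n(h)=\frac1n\sum_{b\text{ in main}}E\Big[\hat g_b\sum_{i\in b}h(Z^i)\ \Big|\ \text{pilot}\Big].
\]
By \eqref{eq:g0}, replacing $\hat g$ by $\hat g^0$, the expectation by $E_b$, and the inner sum by $(Rh)_b$ costs $o(1)\|h\|$. Replacing $\hat g^0$ by $g^*$ then costs $C\Delta\|h\|$. Restoring the pilot blocks costs $o_p(1)\|h\|$, by the Cauchy--Schwarz and Markov inequalities. From \eqref{eq:E1} and \eqref{eq:Delta},
\[
\|\Theta_n-\langle D_j-a_j\bar f_j,\cdot\rangle\|\le C\sqrt\varepsilon+o_p(1).
\]
The left side does not depend on $\varepsilon$, so it is $o_p(1)$. Lemma~\ref{lem:series} gives
\begin{equation}\label{eq:third}
\Theta_n(\zeta_j)=\mathbb A_j(D_j/a_j-\bar f_j)+o_p(n^{-1/2}).
\end{equation}

Combining \eqref{eq:first}--\eqref{eq:third} over $j$, we obtain
\begin{equation}\label{eq:final}
\sqrt n\{\hat\psi-\psi(Q_n)\}=\frac1{\sqrt n}\sum_b(\Xi_b-E\Xi_b)+\xi_n',\qquad\limsup_nP(|\xi_n'|>\varepsilon^{1/4})\le C\sqrt\varepsilon .
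\end{equation}
Here $b$ runs over all blocks, $\Xi_b=G_{m_b,\tau_b}\bar f$ for small blocks, and $\Xi_b=\sum_{i\in b}\bar r_{\eta_b}\bar f(Z^i)$ otherwise.

Regard the small blocks and the remaining individual observations as independent summands. By \eqref{eq:weak}, the variance of the normalized sum is eventually within $C\varepsilon$ of $\bar I(\bar f)=\bar V$. Apply \eqref{eq:weak} also to the second moment of the excess of each summand over a large fixed level. This shows that clipping the summands at that level changes the sum by a term of limiting variance at most $C\varepsilon^2$. The central limit theorem applies to the clipped summands. Letting $\varepsilon\to0$ proves convergence to $N(0,\bar V)$.

If the weights in Condition~\ref{c:large} are algebraic, then $\bar I=I$. Equality then holds in \eqref{eq:lam} for $\hat\psi$ and $v=V$. \qed

\section{Proof of Theorem~\ref{thm:sharp}}

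For a single-index class of finite size $m$, equation \eqref{eq:hajek} gives $E_\eta[gR_\eta f]=E_\eta[g\sum_i\bar r_\eta f(Z^i)]$ for every kernel $g$. Taking $g=G_{m,\tau}f$ and applying the Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:cut}
\frac1m\int E_\eta(G_{m,\tau}f)^2\,d\Gamma_{m,\tau}\le\int E_\eta(\bar r_\eta f)^2\,d\Gamma_{m,\tau}.
\end{equation}

For each integer $l$, form a new design as follows. Cut each weakly aligned source of size at least $l$ into sources of size $l$ and one source of size in $[l,2l)$. The true nuisance of each new source is that of its parent. The new profile converges to a limit $\Gamma^{(l)}$, and $\Gamma^{(l)}\to\Gamma$ as $l\to\infty$. Let $I^{(l)}$ be the form \eqref{eq:I} for $\Gamma^{(l)}$. Classes of size below $l$ are unchanged. Applying \eqref{eq:cut} to the other weakly aligned classes gives
\[
I^{\cA}(f)\le I^{(l)}(f)\le\bar I(f)+C\,\Gamma\{l\le m<\infty\}\|f\|^2 .
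\]

Choose nonzero bounded $f^{(1)},f^{(2)},\ldots$ converging to $\bar f$. For design $l$ and $i\le l$, Appendix~\ref{app:lower} provides experiments satisfying \eqref{eq:lan} in direction $f^{(i)}$, with information $J_{l,i}$ within $1/l$ of $I^{(l)}(f^{(i)})$. Pass to a subsequence of $l$ along which $J_{l,i}\to J_i$ for every $i$. Then $0<J_i\le\bar I(f^{(i)})$.

Choose increasing integers $n_l$ such that the following hold whenever $n\ge n_l$, $i\le l$ and $|\theta|\le l$:
\begin{itemize}[itemsep=0pt]
\item the experiments are well defined, and the true profile is within $1/l$ of $\Gamma^{(l)}$;
\item the law of $\Delta_n$ is within $1/l$ of $N(0,J_{l,i})$;
\item the remainder in \eqref{eq:lan}, and the distance from the random profile to $\Gamma^{(l)}$, each exceed $1/l$ in absolute value with probability at most $1/l$.
\end{itemize}
Distances are in the bounded Lipschitz metric. At sample size $n$, use the design with the largest $l$ for which $n_l\le n$.

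This design has limiting profile $\Gamma$, and \eqref{eq:lan} holds for it with information $J_i$ in each direction $f^{(i)}$. The free densities remain uniformly regular, because those introduced in Appendix~\ref{app:lower} lie in $[1/2,2]$. The last part of that appendix shows that $\langle D,f^{(i)}\rangle^2/\bar I(f^{(i)})$ is a lower bound. It converges to $\bar V$ as $i\to\infty$. \qed

\section{Proof of Corollary~\ref{cor}}

Let $I_1\le I_2$ be two of our forms, with maximizers $f_1,f_2$ and values $V_1,V_2$. Then
\begin{equation}\label{eq:comp}
V_1=V_2\iff I_1(f_1)=I_2(f_1)\iff I_1(f_2)=I_2(f_2).
\end{equation}
Indeed, $V_2\le2\langle D,f_2\rangle-I_1(f_2)\le V_1$, so $V_1=V_2$ forces $f_1=f_2$ and $I_1(f_2)=I_2(f_2)$. Conversely, if the nonnegative form $I_2-I_1$ vanishes at $f_i$, then $I_1(f_i,\cdot)=I_2(f_i,\cdot)$. The maximizers then coincide, and so do the values.

(a) No class of finite size is present, and $\bar I=I^{\fix}$. We may take $K=0$ for every $\varepsilon$ in \eqref{eq:final}, so its remainder is $o_p(1)$.

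(b) Choose $\eta$ of type $(j,w)$ with interior $\beta$, and a bounded $f\in\cF_j$, such that $\bar r_\eta f\ne r_\eta f$. Place half of the data in a source aligned at every $j\in\cJ$, and half in a source with nuisance $\eta$. Define $D$ by $\langle D,\cdot\rangle=I^{\fix}(f,\cdot)$. It is bounded because $f$, $r_\eta f$ and the density ratios are bounded. For $\psi(Q)=E_QD$, we have $f^{\fix}=f$ and $\bar I(f)<I^{\fix}(f)$. Hence $\bar V>V^{\fix}$ by \eqref{eq:comp}. Theorem~\ref{thm:sharp} gives the design, which has $k=o(n)$ because $\Gamma$ has no mass at finite sizes.

(c) By \eqref{eq:comp}, $V=V^{\fix}$ exactly when $R_\eta f^{\fix}=G_{m,\tau}f^{\fix}$ for almost all $\eta$ in each present class of finite size. The sum $\sum_ih(Z^i)$ determines $h$, and it is a kernel exactly when $h\in\cN_{1,\tau}$. This proves the equivalence. For the stated tilts, $h$ is a function of $(X,t)$. By \eqref{eq:orth} it is orthogonal to itself, and so is zero.

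(d) One implication follows from \eqref{eq:order}. For the other, suppose that $V=V^{\cA}$. Then $I(f^{\cA})=I^{\cA}(f^{\cA})$, so $G_{m,\tau}f^{\cA}=0$ in each present weakly aligned class of finite size. Lemma~\ref{lem:tilt}(d) gives $r_\eta f^{\cA}=0$ in those classes. Hence $I^{\fix}(f^{\cA})=I(f^{\cA})=I^{\cA}(f^{\cA})$, and \eqref{eq:comp} gives $V^{\fix}=V^{\cA}$. \qed

\end{document}
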